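# Splitting and linking nets: A short proof for dynamic proximity search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Krauthgamer and Lee on dynamic approximate nearest neighbor search in doubling metrics. One four-line recursion performs both insertion and deletion. It takes a tree of nets apart near the updated point and greedily links the pieces back together. Its correctness is a single induction, with no separate treatment of the root, of orphaned subtrees, or of compressed paths. All bounds are deterministic and worst-case.

## 1 Introduction

In dynamic nearest neighbor search (NNS), a set $S$ of $n$ points in a metric space $(M,d)$ changes through insertions and deletions. A $(1+\epsilon)$-NNS query specifies $q\in M$ and $\epsilon>0$, and asks for a point $p\in S$ with $d(q,p)\le(1+\epsilon)\,d(q,S)$. A range query asks for the set $B(q,t)=\{x\in S: d(q,x)\le t\}$. The metric is available only through distance evaluations.

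Krauthgamer and Lee [KL04] showed that these operations are efficient whenever $S$ has low doubling dimension. Searching their hierarchy of nets is fairly easy. The laborious part, there and in later treatments, is to update the hierarchy while keeping it in linear space. This is the part that we simplify.

**1.1 Doubling dimension.** For a finite metric space $X$, let $\dim(X)$ be the least $\rho$ for which each ball of $X$ has a cover by at most $2^\rho$ balls of $X$ of half its radius. If $|X|\ge2$, then $\dim(X)\ge1$. Write $d_{\min}$ and $d_{\max}$ for the smallest and largest distances between distinct points of $S$, and $\Delta=d_{\max}/d_{\min}$ for the aspect ratio. In time bounds, $\log\Delta$ stands for $\log_2(2\Delta)$.

A point, a pointer or a number occupies one word. Distance evaluations and arithmetic operations take unit time.

**1.2 Our results.** The main theorem of [KL04] (Theorems 2.1, 2.2 and 2.5 and Section 2.6 there) provides a deterministic data structure that is told neither $\dim(S)$, $\Delta$ nor $\epsilon$ in advance, and that

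- occupies $2^{O(\dim(S))}n$ words;
- answers $(1+\epsilon)$-NNS queries in time $2^{O(\dim(S))}\log\Delta+(1/\epsilon)^{O(\dim(S))}$;
- inserts or deletes a point in time $2^{O(\dim(S))}\log\Delta\log\log\Delta$.

We prove this in Theorems 2.1, 2.2 and 2.4 below, with $O(n)$ space and without the $\log\log\Delta$ factor. Theorem 2.3 recovers their bounds for range queries and exact nearest neighbors. Nothing is assumed about $M$, and a deleted point plays no part in later operations or their bounds. We do not revisit the lower bounds of [KL04], or its refinements for growth-restricted metrics.

**1.3 Related work.** The structure of [KL04] stores neighbor lists at every scale. It needs a charging argument for the space bound, a search tree for each point, and bidirectional pointers between lists. The proof for insertion is sketched, and the details of deletion are omitted. Gao, Guibas and Nguyen [GGN04] independently maintained a similar hierarchy, and repaired it after a deletion by greedy bottom-up promotion. Cole and Gottlieb [CG06] removed the dependence on $\Delta$ with a considerably more elaborate structure.

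Beygelzimer, Kakade and Langford [BKL06] reduced the neighbor lists to a *cover tree* of size $O(n)$. Their time analysis uses a different parameter and has gaps (see [EK22]). Elkin and Kurlin [EK23] analyze insertion and search in a compressed cover tree with one node per point. For a static set, the greedy tree [CPSS23] is another simple solution.

The closest work is that of Pellizzoni, Pietracaprina and Pucci [PPP23], who update cover trees in time $2^{O(\dim(S))}\log\Delta$. Combined with the query analysis of [KL04], theirs is the simplest earlier proof of the full theorem that we know. It uses two update procedures. Insertion searches for a level and a parent, and may have to raise the root or subdivide a compressed path. Deletion relocates orphans bottom-up, merges and subdivides compressed paths, and ends with four cases at the root. Our proof needs none of these distinctions, at the price of a larger constant in the exponent.

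| | Space | Update time | Update procedures |
|---|---|---|---|
| [KL04] | $2^{O(\dim)}n$ | $2^{O(\dim)}\log\Delta\log\log\Delta$ | two, in outline |
| [PPP23] | $O(n)$ | $2^{O(\dim)}\log\Delta$ | two, each with several cases |
| This paper | $O(n)$ | $2^{O(\dim)}\log\Delta$ | one four-line recursion |

Table 1: Proofs of the dynamic NNS theorem.

The bounds are therefore not new, and neither are several of the ingredients. Our tree is the cover tree of [BKL06] in the form of [EK23], and our queries are those of [KL04] run on that tree. Dismantling a structure on the way down and rebuilding it on the way up is familiar from dynamic convex hulls [OvL81] and topology trees [Fre85]. A locality property like (2.3) below is known for the updates of [GGN04]; see [BCF26, Lemma 2.4]. Our contribution is the single update procedure and its proof, in which locality serves as the induction hypothesis. The proofs use no result from these papers.

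**1.4 Techniques.** We work with forests, a class closed under discarding trees and under cutting the top-scale edges. To update at a point $q$, at each scale we set aside the trees far from $q$ and cut *all* the top-scale edges of the others, whether or not they involve $q$. Eventually what remains is either nothing or $q$ alone. Exchanging these two outcomes inserts or deletes $q$, and greedy linking restores a tree.

Call a set *$r$-separated* if its distinct points are at distance greater than $r$. The dimension enters only through the following standard bound.

**Lemma 1.1.** *Let $X\subseteq M$ be finite and let $\alpha\ge1$. If $P\subseteq X$ is $r$-separated and lies within distance $\alpha r$ of some $q\in M$, then $|P|\le(8\alpha)^{\dim(X)}$.*

*Proof.* The set $P$ lies in the ball of radius $2\alpha r$ about any of its points. Halving the radius $k=\lceil\log_2 4\alpha\rceil$ times covers this ball by at most $2^{k\dim(X)}\le(8\alpha)^{\dim(X)}$ balls of radius at most $r/2$. Each contains at most one point of $P$. $\square$

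## 2 Splitting and linking nets

Sections 2.1 and 2.2 describe the structure and its storage. Sections 2.3 and 2.4 treat queries, and Section 2.5 treats updates.

**2.1 The data structure.** A *scale* is a number $2^i$ with $i\in\mathbb Z$. Consider a rooted forest $Z$ whose vertices are distinct points of $M$ and whose edges are labeled by scales. Let $Y_s(Z)$ be the set of roots after all edges with label greater than $s$ are cut.

**Definition.** For a scale $r$, the forest $Z$ is an *$r$-forest* if all its labels are at most $r$ and the following hold.

1. *Covering:* Each edge has length at most its label, and labels strictly increase along every path toward a root.
2. *Packing:* $Y_s(Z)$ is $s$-separated for every scale $s\le r$.

In particular, the roots of an $r$-forest are $r$-separated. Any subcollection of its trees is again an $r$-forest.

Let $\mathrm{Split}_r(Z)$ be the result of cutting the edges labeled $r$ in an $r$-forest $Z$. This changes no set $Y_s$ with $s\le r/2$, so the result is an $(r/2)$-forest. By covering, every cut edge joins a root to a child within distance $r$.

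**Lemma 2.1.** *In an $r$-forest on points of $S$, every point is at distance less than $2r$ from its root, and every label lies in $[d_{\min},2d_{\max})$.*

*Proof.* The labels on a path to a root are distinct scales not exceeding $r$, so their sum is less than $2r$. Both ends of an edge labeled $s$ belong to $Y_{s/2}$, so its length lies in $(s/2,s]$. $\square$

The data structure is a single tree $T$ on $S$ that is an $R$-forest, where $R$ is its largest label. Since $T$ has only one root, it is also an $r$-forest for every scale $r\ge R$.

Sets with at most one point are handled directly. When a second point arrives, we take the distance between the two as the unit of length and join them by an edge labeled $1$. From now on $n\ge2$.

**2.2 Space requirement.** A tree is stored as its root together with a linked list of pairs (label, subtree), one per child, in nonincreasing order of label. A forest is a list of trees.

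**Theorem 2.1.** *The data structure occupies $O(n)$ words.*

*Proof.* There is one list entry for each of the $n-1$ edges. $\square$

The value $R$ is the first label in the root's list. In an $r$-forest, the edges labeled $r$ are at the fronts of the roots' lists. Thus $\mathrm{Split}_r$ just advances pointers past these entries, in time linear in the number of trees it returns. A query does this with temporary pointers and leaves $T$ intact, while an update frees the entries it passes. Attaching a subtree to a root by an edge labeled $r$ prepends one entry.

**2.3 Approximate nearest neighbor query.**

**Theorem 2.2.** *For every $q\in M$ and $\epsilon>0$, a $(1+\epsilon)$-NNS query is answered in time $2^{O(\dim(S))}\log\Delta+(2+1/\epsilon)^{O(\dim(S))}$.*

The second term is $(1/\epsilon)^{O(\dim(S))}$ when $\epsilon\le1/2$, and is absorbed by the first otherwise.

**The algorithm.** Below, $m$ denotes the distance from $q$ to the nearest root of the current forest $Z$.

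> **Procedure Search** (Input: $q\in M$ and $\epsilon>0$).
> 1. set $Z=T$ and $r=R$.
> 2. **while** $Z$ has an edge and $m<2r(1+1/\epsilon)$ **do**
> 3. &emsp; discard the trees whose roots are farther than $m+2r$ from $q$.
> 4. &emsp; set $Z=\mathrm{Split}_r(Z)$, and then $r=r/2$.
> 5. return the root of $Z$ nearest to $q$.

*Proof of Theorem 2.2.* Let $a\in S$ be nearest to $q$, and put $\delta=d(q,a)$. At line 2, $Z$ is always an $r$-forest containing $a$. Indeed, by Lemma 2.1 the root of the tree containing $a$ is within $\delta+2r\le m+2r$ of $q$, so line 3 keeps that tree. Hence
$$\delta\le m\le\delta+2r. \tag{2.1}$$
If the loop ends with no edges, then $a$ is a root and the answer is exact. Otherwise $m\ge2r+2r/\epsilon$. Then (2.1) gives $2r\le\epsilon\delta$, and so $m\le(1+\epsilon)\delta$.

The running time is linear in the total number of roots produced. An iteration at scale $r$ produces $(r/2)$-separated roots within $m+3r$ of $q$, and we count them by Lemma 1.1.

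If $r\ge\delta$, then $m+3r\le6r$ by (2.1), so there are $2^{O(\dim(S))}$ roots. There are $O(\log\Delta)$ such iterations, because $d_{\min}\le r\le R<2d_{\max}$ as long as $Z$ has an edge.

If $r<\delta$, then $r<\delta\le m<2r(1+1/\epsilon)$. This allows only $O(\log(2+1/\epsilon))$ scales $r$, each producing $(2+1/\epsilon)^{O(\dim(S))}$ roots. Adding the two contributions gives the bound. $\square$

**2.4 Range queries and exact nearest neighbor.**

**Theorem 2.3.** *The set $B(q,t)$ can be reported in time $2^{O(\dim(S))}\log\Delta+O(|B(q,5t)|)$. An exact nearest neighbor can be found within the same bound, with $t=2\,d(q,S)$.*

*Proof.* Start with $Z=T$ and $r=R$. Discard the trees whose roots are farther than $t+2r$ from $q$. By Lemma 2.1, they contain no point of $B(q,t)$. If $r>t$ and an edge remains, apply $\mathrm{Split}_r$, halve $r$, and repeat. Otherwise test every remaining point.

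There are $O(\log\Delta)$ splits. Each produces $(r/2)$-separated roots within $t+3r<4r$ of $q$, hence $2^{O(\dim(S))}$ of them. At the end, either only roots remain, or $r\le t$ and all remaining points are within $t+4r\le5t$ of $q$.

For an exact nearest neighbor, run Search with $\epsilon=1$ to obtain a point $p$, and return the closest point of $B(q,d(q,p))$. $\square$

**2.5 Inserting or deleting a point.** In this section $\dim$, $d_{\min}$, $d_{\max}$ and $\Delta$ refer to $S\cup\{q\}$, the larger of the sets before and after the update.

**Theorem 2.4.** *A point $q$ can be inserted into $S$ or deleted from $S$ in time $2^{O(\dim)}\log\Delta$.*

**The algorithm.** Given an $r$-forest $F$ and an $(r/2)$-forest $N'$ on disjoint point sets, form $\mathrm{Link}_r(F,N')$ greedily. Start with $G=F$ and take the trees of $N'$ in any order. If the tree's root $y$ is within distance $r$ of some root $x$ of $G$, make $y$ a child of $x$ by an edge labeled $r$. Otherwise add the tree to $G$ as it is. The result is the final $G$.

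The following procedure removes $q$ if it is present and adds it if it is absent.

> **Procedure Toggle**$(Z,r)$ (Input: an $r$-forest $Z$).
> 1. if $Z$ is empty, return the one-point forest $q$; if $Z$ is the one-point forest $q$, return the empty forest.
> 2. let $F$ consist of the trees of $Z$ whose roots are farther than $6r$ from $q$.
> 3. set $N=\mathrm{Split}_r(Z\setminus F)$ and $N'=\mathrm{Toggle}(N,r/2)$.
> 4. return $\mathrm{Link}_r(F,N')$.

To update, double $R$ until it reaches a scale $r_0\ge4R+d(q,\mathrm{root}(T))$, and replace $T$ by $\mathrm{Toggle}(T,r_0)$. By Lemma 2.1, $d_{\max}\le r_0<18\,d_{\max}$, and finding $r_0$ takes $O(\log\Delta)$ doublings.

**The analysis.** Line 2 and Lemma 2.1 give the two estimates that we need:
$$d(q,x)>4r\ \text{ for every point } x \text{ of } F,\qquad d(q,y)\le7r\ \text{ for every root } y \text{ of } N. \tag{2.2}$$
By the second estimate and the choice of $r_0$, the input roots of every call at scale $r$ lie within $14r$ of $q$. Once $14r<d_{\min}$, the input has no root other than $q$, and by Lemma 2.1 it has no edge, so line 1 applies. The recursion therefore ends at depth $O(\log\Delta)$.

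**Lemma 2.2.** *Each call* $\mathrm{Toggle}(Z,r)$ *returns an $r$-forest $G$ whose point set differs from that of $Z$ exactly in $q$. Moreover, for every scale $s\le r$,*
$$d(q,y)\le7s\quad\text{for all } y\in Y_s(G)\setminus Y_s(Z). \tag{2.3}$$

*Proof.* The claim is clear when line 1 applies. Otherwise assume it, by induction, for the call that turns $N$ into $N'$. By (2.2), $q$ is not a point of $F$, so $G$ has the correct point set. Splitting and linking change only edges labeled $r$. Hence, for $s\le r/2$,
$$Y_s(Z)=Y_s(F)\cup Y_s(N),\qquad Y_s(G)=Y_s(F)\cup Y_s(N').$$

For these scales, (2.3) follows from the induction hypothesis. For $s=r$, a point of $Y_r(G)\setminus Y_r(Z)$ is a root of $N'$. Either it is a root of $N$, and is within $7r$ of $q$ by (2.2), or it is within $7r/2$ of $q$ by induction. This proves (2.3).

Linking preserves covering, because the labels in $N'$ are less than $r$. It also keeps the roots $r$-separated, which is packing at scale $r$. At a scale $s\le r/2$, each of $Y_s(F)$ and $Y_s(N')$ is $s$-separated, so it remains to compare $x\in Y_s(F)$ with $y\in Y_s(N')$. If $y\in Y_s(N)$, then both points belong to $Y_s(Z)$, and $d(x,y)>s$. Otherwise (2.2) and the induction hypothesis give
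$$d(x,y)\ \ge\ d(q,x)-d(q,y)\ >\ 4r-7s\ \ge\ s. \qquad\square$$

*Proof of Theorem 2.4.* By Lemma 2.2, the final output is an $r_0$-forest on the updated set. Its roots are $r_0$-separated and $r_0\ge d_{\max}$, so it is a single tree, as required.

In a call at scale $r$, the input roots are $r$-separated and lie within $14r$ of $q$. By Lemma 2.2 with $s=r$, so are the output roots. Lemma 1.1 thus shows that every forest involved has $2^{O(\dim)}$ trees. The work in one call is at most quadratic in this number, and there are $O(\log\Delta)$ calls. $\square$

**Remark.** An insertion can also be bounded by the parameters of the *old* set $S$, if a distance can be rounded up to a scale in unit time. Two shortcuts suffice.

- If $d(q,\mathrm{root}(T))>3R$, attach $q$ directly to the root, with this distance rounded up as the label. Packing holds because $d(q,S)>R$, and $Y_s(T)$ is just the root for $s\ge R$. In the remaining case $r_0\le8R$.
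- Once $28r$ is below the minimum distance of $S$, a nonempty input is a single point $z$. Return $z$ and $q$ at once, making $q$ a child of $z$ in the same way if $d(q,z)\le r$. This output satisfies Lemma 2.2.

Only $O(\log\Delta_S)$ calls remain, where $\Delta_S$ is the old aspect ratio, and Lemma 1.1 applies with $X=S$ to all roots other than $q$.
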